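\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{{\rm E}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\allowdisplaybreaks

\begin{document}
\title{Identification and Minimax Estimation of the Logarithmic Spatial Heteroskedasticity Model without Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for the logarithmic spatial heteroskedasticity (log-SHE) model assumes independent and identically distributed errors. Any omitted source of clustered variance is therefore read as a spillover. This paper shows that the assumption can be dropped. If the density of each error given all the others is bounded, has a cubically decaying envelope, and is bounded below near zero, then the entire spillover matrix is identified. If these densities are also $\beta$-smooth at zero, the spillover parameters can be estimated from one cross-section at rate $n^{-\beta/(2\beta+1)}$, and this rate is minimax optimal for every $\beta>0$. No instrument, mixing condition, stationarity or knowledge of the error law is used. With undersmoothing, the studentized estimator is asymptotically normal, which yields chi-square tests. For normal errors with a separate unknown variance at every site, confined to a fixed interval, the minimax rate is $(\log n)^{1/4}/\sqrt n$. The method rests on the singularity that a spillover creates when an error is close to zero, which smooth dependence cannot imitate.
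\end{abstract}

\section{Introduction}
Spatial data often show clusters of high and low variability. The spatial ARCH-type models of Sato and Matsuda (2017) and Otto et al.\ (2018) explain these clusters by spillovers from the outcome at one site to the variance at others. Spatial stochastic volatility models (Robinson, 2009) explain them by a latent field that the outcomes do not affect. Both families are reviewed by Otto et al.\ (2023). The distinction matters, because a local shock propagates only under the first explanation.

A general form of the first explanation is the log-SHE model of Su, Zhu and Zhu (2023),
\begin{equation}\label{she}
Y_n={\rm diag}(H_n)^{1/2}V_n,\qquad \log(H_n)=Z_n\gamma+\{I_n-\A_n(\rho)\}\log(Y_n^2).
\end{equation}
Here $Y_n=(y_1,\dots,y_n)'$ holds the outcomes, $Z_n$ the covariates and $V_n=(v_1,\dots,v_n)'$ the errors. For a weight matrix $M_n=[m_{ij}]$, the autoregressive (SAR), moving average (SMA) and matrix exponential (SME) types take $\A_n(\rho)$ equal to $I_n-\rho M_n$, $(I_n-\rho M_n)^{-1}$ and ${\rm Exp}(\rho M_n)$, respectively. Those authors develop likelihood and GMM inference for independent and identically distributed (i.i.d.) errors.

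That assumption excludes the second explanation from the outset. Suppose there is no spillover, $M_n$ is a row-standardized nearest-neighbor matrix, and an omitted variable makes ${\rm Var}(y_i)$ equal to $3/2$ on one half of the map and $1/2$ on the other. The GMM moment $\sum_{i,j}m_{ij}(y_i^2-1)(y_j^2-1)$ then has mean close to $n/4$ instead of zero. The remedies that I know need a panel in which the omitted term has an additive or factor structure (Otto et al., 2022; Do\u gan et al., 2024). Heteroskedasticity-robust estimators for the mean (Lin and Lee, 2010; Kelejian and Prucha, 2010) do not help, because after taking logarithms the unknown variances become $n$ unknown intercepts. Separating interaction from correlated unobservables in one cross-section is a long-standing difficulty (Manski, 1993; Anselin, 2010; Shalizi and Thomas, 2011). In a Gaussian mean model with unrestricted error covariance it is impossible. Huang (2026) gives related impossibility results for covariate effects.

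This paper shows that the separation is possible in the log-SHE model, and determines its cost. There are three contributions. First, the whole matrix $\A_n$ is identified under a condition that involves only the density of each error given all the others (Theorem \ref{ident}). Second, when these densities are $\beta$-smooth at zero, the minimax rate for $\rho$ is $n^{-\beta/(2\beta+1)}$. When they are normal scale mixtures with scales in a fixed interval, it is $(\log n)^{1/4}/\sqrt n$ (Theorems \ref{upper} and \ref{lower}). Third, studentized statistics are asymptotically normal, although the errors may be so dependent that sample averages do not converge (Theorem \ref{clt}). The reason behind all three results is the same. As $v_i\to0$, model \eqref{she} multiplies the other outcomes by powers of $|v_i|$, and only the true $\A_n$ removes this singularity.

Several ideas come from other literatures. Identification from a thin set of observations goes back to Chamberlain (1986). Gnecco et al.\ (2021) use extremes to find causal directions under hidden confounding, for independent innovations with regularly varying tails. Here the errors are dependent, and $\log|v_i|$ has only an exponential tail, which a bounded confounder changes at leading order. Theorem \ref{ident} resembles the uniqueness theorem of independent component analysis (Comon, 1994), but it assumes no independence. For i.i.d.\ data, the first rate is familiar from tail index estimation (Hall and Welsh, 1984) and the second from normal mixture densities (Kim, 2014). The use of Stein's method for conditionally centered fields follows Jensen and K\"unsch (1994) and Comets and Jan\v zura (1998). The use of polynomial approximation in a lower bound follows Lepski et al.\ (1999).

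Section 2 presents the model and its identification. Section 3 constructs the estimator and establishes its optimality. Section 4 gives the tests, and Section 5 concludes. The lemmas and proofs are in the appendices.

For a vector, $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, sum and maximum norms. For a matrix, $|A|$ is the Frobenius norm and $A'$ the transpose. A sequence of matrices is \emph{uniformly bounded} (UB) if its absolute row and column sums are bounded. A dot denotes a derivative, and scalar functions act on vectors entrywise. The positive constants $c$ and $C$ may change from line to line. They depend only on the constants in the assumptions and on fixed tuning choices. Limits are taken as $n\to\infty$, and all stochastic orders and limits are uniform over the stated parameters and error laws.

\section{The log-SHE model with dependent errors}
This section specifies the admissible errors and then studies identification.

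\subsection{Model specification}
Add an unobserved vector $\eta_n=(\eta_1,\dots,\eta_n)'$ to $\log(H_n)$ in \eqref{she}. Collect everything except the spillover in the error
$$\xi_i=\exp\{[(Z_n\gamma)_i+\eta_i]/2\}\,v_i .$$
Define the log-residuals $r(\rho)=\A_n(\rho)\log|Y_n|$, where the absolute value is entrywise. With true value $\rho_0$, the model becomes
\begin{equation}\label{model}
r_i:=r_i(\rho_0)=\log|\xi_i|,\qquad {\rm sign}(y_i)={\rm sign}(\xi_i),\qquad i=1,\dots,n.
\end{equation}
Write $\xi_{-i}=(\xi_j)_{j\ne i}$ and $\E_i=\E(\,\cdot\mid\xi_{-i})$.

\begin{definition}
Fix $L\ge1$, $\beta>0$ and $0<\sigma_-<\sigma_+<\infty$.
\begin{itemize}
\item[(i)] $\D_0$ consists of the densities with $f(u)\le L(1+|u|)^{-3}$ for all $u$, and $f(u)\ge1/L$ for $|u|\le1/L$.
\item[(ii)] $\D_\beta$ consists of the $f\in\D_0$ for which some polynomial $\pi_f$ of degree less than $\beta$ satisfies $|f(u)-\pi_f(u)|\le L|u|^\beta$ for all $u$.
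\item[(iii)] $\D_G$ consists of the mixtures of $N(0,\sigma^2)$ densities over $\sigma\in[\sigma_-,\sigma_+]$.
\end{itemize}
For each such class $\D$, let $\mathcal P_n(\D)$ be the set of laws of $\xi$ under which every $\xi_i$ has, given $\xi_{-i}$, a conditional density that belongs to $\D$ almost surely.
\end{definition}

Each class $\D$ is closed under mixing, and hence so is $\mathcal P_n(\D)$. Also, $\D_G\subset\D_\beta$ when $L$ is large. The following two families belong to $\mathcal P_n(\D_\beta)$ after enlarging $L$.
\begin{enumerate}
\item \emph{Latent heterogeneity.} The $v_i$ are independent with possibly different densities in $\D_\beta$, and $Z_n\gamma+\eta_n$ is any vector with uniformly bounded entries, fixed or random, that is independent of $V_n$. By conditioning, $M_n$ may even be formed from $\eta_n$, as it is under homophily.
\item \emph{Direct dependence.} The density of $\xi$ is proportional to $e^{H(\xi)}\prod_if_i(\xi_i)$ with $f_i\in\D_\beta$. Here $H$ is any function whose oscillation and first $\lceil\beta\rceil$ derivatives in each single coordinate are uniformly bounded. The interaction need not be local or weak.
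\end{enumerate}

\subsection{Identification}
The first result holds for fixed $n$ and needs no parametrization of $\A_n$.

\begin{thm}\label{ident}
Let $A_1$ and $A_2$ be non-singular $n\times n$ matrices. Suppose that each of $A_1\log|Y_n|$ and $A_2\log|Y_n|$ is distributed as $\log|\xi|$ for some law in $\mathcal P_n(\D_0)$. Then $A_1A_2^{-1}$ is a permutation matrix.
\end{thm}

In particular, if $\A_n=I_n-W$, where $W$ has zero diagonal and entries in $(-1,1)$, then the law of $Y_n$ determines every entry of $W$. For estimation from one realization, let $\rho\in\Theta\subset\mathbb R^d$ with $d$ fixed. Let $b_i(\rho,\rho^*)$ be the $i$th column of $B(\rho,\rho^*)=\A_n(\rho)\A_n(\rho^*)^{-1}$.

\begin{ass}\label{a1}
$\Theta$ is compact and convex with non-empty interior. The matrix $\A_n(\rho)$ is non-singular and three times continuously differentiable. One UB sequence of matrices dominates, entrywise and for all $\rho\in\Theta$, the absolute values of $\A_n(\rho)$, of its inverse, and of its partial derivatives up to order three.
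\end{ass}

\begin{ass}\label{a2}
$\sum_i\{|b_i(\rho,\rho^*)|^2-|b_i(\rho,\rho^*)|_\infty^2\}\ge cn|\rho-\rho^*|^2$ for all $\rho,\rho^*\in\Theta$.
\end{ass}

Assumption \ref{a1} is a version of the usual bound on row and column sums. It does not require the sites to lie in a metric space. Assumption \ref{a2} says that distinct parameters do more than relabel and rescale the log-residuals. Both hold for the standard specifications with sparse weights.

\begin{prop}\label{examples}
Let $M_{1,n},\dots,M_{d,n}$ be UB with zero diagonals. Put $W(\rho)=\sum_l\rho_lM_{l,n}$, and suppose $|W(e)|^2\ge cn$ for all unit vectors $e$. Let $\Theta$ be as in Assumption \ref{a1}, and let $\bar W$ be the entrywise supremum over $\Theta$ of the absolute values of $W(\rho)$. Assumptions \ref{a1}--\ref{a2} hold in each of the following cases.
\begin{itemize}
\item[(i)] $\A_n(\rho)=I_n-W(\rho)$, the row sums of $\bar W$ are at most a constant $\rho_*<1$, and $(I_n-\bar W)^{-1}$ is UB.
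\item[(ii)] $d=1$, $\A_n(\rho)=(I_n-W(\rho))^{-1}$, and $\bar W$ is as in (i).
\item[(iii)] $d=1$, $\A_n(\rho)={\rm Exp}(W(\rho))$, and $M_{1,n}$ is non-negative.
\end{itemize}
\end{prop}

A row-standardized $k$-nearest-neighbor matrix has $|M_n|^2=n/k$. Case (i) includes high-order models and stacked space-time panels, with no restriction on the ratio of the two dimensions.

\section{Estimation}
This section gives a globally consistent initial estimator, refines it, and shows that the resulting rates cannot be improved.

\subsection{Initial estimation}
Extreme negative values of the true log-residuals occur one at a time. A wrong parameter spreads each of them over several sites. To measure this, define
$$
Q_n(\rho,\rho^*)=\max_i\frac{|b_i(\rho,\rho^*)'r(\rho)|}{|b_i(\rho,\rho^*)|_\infty},\qquad
\tilde\rho=\arg\min_{\rho\in\Theta}\frac{\max_{\rho^*\in\Theta}Q_n(\rho,\rho^*)}{|\det\A_n(\rho)|^{1/n}}.
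$$

\begin{prop}\label{pilot}
Suppose Assumptions \ref{a1}--\ref{a2} hold. Then, over $\mathcal P_n(\D_0)$,
$$|\tilde\rho-\rho_0|=O_p\big\{(\log\log n/\log n)^{1/2}\big\}.$$
\end{prop}

Thus consistency needs no smoothness at all.

\subsection{Band-pass estimation}
Fix an infinitely differentiable probability density $\varpi$ supported in $[1,2]$, and put
$$K(u)=-\int_1^2\cos(su)\varpi(s)\,ds .$$
This is an even Schwartz function whose Fourier transform vanishes near the origin. Hence
\begin{equation}\label{kernel}
\int u^jK(u)\,du=0\quad(j=0,1,\dots),\qquad
\kappa:=\int K(u)\log|u|\,du=\pi\int_1^2\frac{\varpi(s)}s\,ds>0 .
\end{equation}
The second formula follows by integration by parts from $\int_0^\infty u^{-1}\sin(su)\,du=\pi/2$. For a large frequency $T$, the function $K(Tu)$ therefore nearly annihilates smooth densities, while it responds to a logarithmic singularity. More precisely, \eqref{kernel} and the normal characteristic function give
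\begin{equation}\label{bias}
|\E_iK(T\xi_i)|\le C\omega,\qquad
\omega=\begin{cases}T^{-1-\beta}&\text{over }\mathcal P_n(\D_\beta),\\ \exp(-\sigma_-^2T^2/2)&\text{over }\mathcal P_n(\D_G).\end{cases}
\end{equation}
So $K(T\xi_i)$ is almost orthogonal to every function of the other errors.

Let $g_{ji}(\rho)\in\mathbb R^d$ collect the $(j,i)$ entries of the matrices $\{\partial\A_n(\rho)/\partial\rho_l\}\A_n(\rho)^{-1}$. Let $\chi(x)=\tanh(x/2)$, fix a constant $\Lambda$, and define
\begin{align*}
\phi_i(\rho)&=\sum_{j\ne i}g_{ji}(\rho)\chi(r_j(\rho))-\Lambda g_{ii}(\rho),\\
S_n(\rho)&=\sum_iK(Te^{r_i(\rho)})\phi_i(\rho),\qquad
\Omega_n(\rho)=\sum_iK(Te^{r_i(\rho)})^2\phi_i(\rho)\phi_i(\rho)' .
\end{align*}
The term containing $\Lambda$ prevents the feedback of a site on itself from canceling the signal. It vanishes for the SME type. The estimator is computed in two steps.
\begin{enumerate}
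\item With frequency $T_1=\exp\{(\log n)^{1/8}\}$, let $\hat\rho_1$ minimize $|S_n(\rho)|$ over $\rho\in\Theta$ with $|\rho-\tilde\rho|\le(\log n)^{-1/3}$.
\item With frequency $T$, let $\hat\rho$ minimize $|S_n(\rho)|$ over $\rho\in\Theta$ with $|\rho-\hat\rho_1|\le(\log n)^{-3}$.
\end{enumerate}

\begin{ass}\label{a3}
The law of $\xi$ belongs to $\mathcal P_n(\D_\beta)$ or to $\mathcal P_n(\D_G)$. The frequency satisfies $T\to\infty$ and $T\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$.
\end{ass}

\begin{thm}\label{upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold. There is a constant $\Lambda_0$ such that, for each fixed $\Lambda\ge\Lambda_0$,
$$|\hat\rho-\rho_0|=O_p\big(T\omega+\sqrt{T/n}\big).$$
In particular:
\begin{itemize}
\item[(i)] over $\mathcal P_n(\D_\beta)$, the choice $T=n^{1/(2\beta+1)}$ gives $|\hat\rho-\rho_0|=O_p(n^{-\beta/(2\beta+1)})$;
\item[(ii)] over $\mathcal P_n(\D_G)$, the choice $T=\sigma_-^{-1}\sqrt{2\log n}$ gives $|\hat\rho-\rho_0|=O_p\{(\log n)^{1/4}/\sqrt n\}$.
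\end{itemize}
\end{thm}

\subsection{Optimality}
In the next theorem, the infima run over all estimators based on $Y_n$. The matrices $\A_n(\cdot)$ are not chosen adversarially.

\begin{thm}\label{lower}
Suppose Assumption \ref{a1} holds.
\begin{itemize}
\item[(i)] For each $\beta>0$ and all sufficiently large $L$, there is $c>0$ such that
$$\liminf_n\ \inf_{\check\rho}\ \sup_{\rho_0\in\Theta}\ \sup_{\mathcal P_n(\D_\beta)}P\big(|\check\rho-\rho_0|\ge cn^{-\beta/(2\beta+1)}\big)\ge\tfrac14 .$$
\item[(ii)] Let the $\xi_i$ be independent $N(0,\sigma_i^2)$ variables with non-random $\sigma_i$. There is $c>0$ such that
$$\liminf_n\ \inf_{\check\rho}\ \sup_{\rho_0\in\Theta}\ \sup_{\sigma\in[\sigma_-,\sigma_+]^n}P\big(|\check\rho-\rho_0|\ge c(\log n)^{1/4}/\sqrt n\big)\ge\tfrac14 .$$
\end{itemize}
\end{thm}

Both rates in Theorem \ref{upper} are therefore minimax. Part (ii) holds however close $\sigma_+$ is to $\sigma_-$. With normal errors, any fixed amount of omitted heterogeneity rules out uniform root-$n$ estimation, but the loss is only the factor $(\log n)^{1/4}$.

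\section{Testing}
Under Assumption \ref{a3}, the normalized matrices $\dot S_n=\partial S_n/\partial\rho'$ and $\Omega_n$ need not have non-random limits. Studentization nevertheless gives normal limits.

\begin{thm}\label{clt}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\omega\sqrt{nT}\to0$.
\begin{itemize}
\item[(i)] For each fixed $\Lambda$, $\ \Omega_n(\rho_0)^{-1/2}S_n(\rho_0)\stackrel{d}{\longrightarrow}N(0,I_d)$.
\item[(ii)] If $\Lambda\ge\Lambda_0$ and $\rho_0$ stays in a compact subset of the interior of $\Theta$, then
$$\Omega_n(\hat\rho)^{-1/2}\dot S_n(\hat\rho)(\hat\rho-\rho_0)\stackrel{d}{\longrightarrow}N(0,I_d).$$
\end{itemize}
\end{thm}

The squared norms of these two vectors are Lagrange multiplier and Wald statistics for a hypothesized value of $\rho_0$. Each has the null limit $\chi^2(d)$. Over $\mathcal P_n(\D_G)$, the rate-optimal frequency satisfies the condition of the theorem. Over $\mathcal P_n(\D_\beta)$, the condition is $T/n^{1/(2\beta+1)}\to\infty$.

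For the hypothesis of no spillover in the SAR, SMA or SME type, no estimation is needed. The Lagrange multiplier statistic is
$$
\frac{\{\sum_iK(Ty_i)\varphi_i\}^2}{\sum_iK(Ty_i)^2\varphi_i^2},\qquad
\varphi_i=\sum_jm_{ji}\frac{|y_j|-1}{|y_j|+1}.
$$
Its asymptotic size is correct under both families of Section 2.1, however strongly the variances cluster.

\section{Concluding remarks}
Spillovers in the log-SHE model can be distinguished from dependent and heterogeneous errors in a single cross-section. The attainable rate is determined by the smoothness of the conditional error densities at zero.

The results have limits. Identification relies on the logarithmic form near zero, so it does not carry over to a specification such as $\log(y_j^2+c)$. The conditional bounds are uniform, which excludes unbounded latent log-variances and correlated normal errors. Assumption \ref{a2} excludes weights that vanish uniformly. The tuning constants depend on the error class, and the theory is asymptotic: no numerical study is reported here. Data-driven tuning and exact minimax constants remain open.

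\begin{appendices}
\section{}
This appendix contains the tools used in the proofs. Over $\mathcal P_n(\D_0)$, conditioning on one coordinate at a time gives
\begin{equation}\label{product}
\E\prod_jh_j(\xi_j)\le\prod_j\sup_{f\in\D_0}\int h_jf\qquad\text{for all }h_j\ge0 .
\end{equation}
Each $f\in\D_0$ assigns mass at most $Ce^{-x}$ to $\{u:|\log|u||>x\}$. Hence \eqref{product} and Jensen's inequality give
\begin{equation}\label{mgf}
\E\exp\Big(\theta\sum_j|s_j||r_j|\Big)\le\Big(\frac C{1-\theta}\Big)^{|s|_1}
\qquad(0<\theta<1,\ |s|_\infty\le1).
\end{equation}
The first lemma takes the place of a law of large numbers.

\begin{lem}\label{oneside}
Let $F_1,\dots,F_n$ be square integrable, with $\E_iF_i\le\mu$ for a constant $\mu\ge0$. Let $F=\sum_iF_i$, and let $F^{(i)}$ be any square-integrable function of $\xi_{-i}$. Then the positive part of $F$ satisfies
$$\|F_+\|_2\le n\mu+\Big\{\sum_i\E(|F_i|+\mu)|F-F^{(i)}|\Big\}^{1/2}.$$
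\end{lem}
\begin{proof}
Since $\E(F_iF^{(i)}_+)\le\mu\E F^{(i)}_+$, we have
$\E(F_iF_+)\le\mu\|F_+\|_2+\E(|F_i|+\mu)|F-F^{(i)}|$.
The left sides sum to $\|F_+\|_2^2$. Solving the quadratic inequality gives the result.
\end{proof}

The second lemma bounds total variation (TV). Write $\partial_i=\partial/\partial r_i$.

\begin{lem}\label{tv}
Let $p$ be a positive $C^1$ density on $\mathbb R$ whose ratio to a fixed log-concave density lies in $[1/2,2]$. Let $\Delta$ have spectral norm at most $1/2$. Let $p_1$ be the density of $r$ when $(I_n+\Delta)r$ has i.i.d.\ coordinates with density $p$. For every positive $C^1$ density $q$ on $\mathbb R^n$,
$${\rm TV}(q,p_1)^2\le C\sum_i\E_q(\partial_i\log q-\partial_i\log p_1)^2 .$$
\end{lem}
\begin{proof}
A log-concave law on $\mathbb R$ satisfies the Poincar\'e inequality ${\rm Var}(h)\le C\E|\nabla h|^2$ (Bobkov, 1999). A bounded change of density changes the constant by a bounded factor. Taking products preserves it, and the linear map $(I_n+\Delta)^{-1}$ multiplies it by at most four. Apply the inequality under $p_1$ to $h=\sqrt{q/p_1}$, and use Le Cam's bound ${\rm TV}^2\le1-(\int\sqrt{qp_1})^2={\rm Var}_{p_1}(h)$.
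\end{proof}

\section{}
This appendix proves the results of Sections 2--4.

\begin{proof}[{\bf Proof of Theorem \ref{ident}}]
Exchanging the indices if necessary, assume that $B=A_1A_2^{-1}$ has $|\det B|\ge1$. Let $b_i$ be its columns and put $\lambda_i=|b_i|^2/|b_i|_\infty$. Let $r=\log|\xi|$ have the law of $A_2\log|Y_n|$. Applying \eqref{mgf} to $Br$ shows that $\exp(-\theta b_i'Br/|b_i|_\infty)$ is integrable for $\theta<1$. This variable is $|\xi_i|^{-\theta\lambda_i}$ times a positive function of $\xi_{-i}$. The conditional density of $\xi_i$ is bounded below near zero, so $\theta\lambda_i<1$. Hence $\lambda_i\le1$, and Hadamard's inequality gives
$$1\le|\det B|\le\prod_i|b_i|\le\prod_i\lambda_i\le1 .$$
Thus $|b_i|=|b_i|_\infty=1$ for every $i$, and $B$ is a signed permutation matrix. An entry $-1$ would give $\E\exp\{(Br)_j\}=\E|\xi_i|^{-1}=\infty$ for some $i,j$. The envelope in $\D_0$ excludes this.
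\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{examples}}]
Assumption \ref{a1} follows by bounding the Neumann or exponential series termwise. Both $B=B(\rho,\rho^*)$ and $B^{-1}$ are then UB, so every row or column $x$ of $B$ satisfies
\begin{equation}\label{size}
c\le|x|_\infty\le|x|_1\le C .
\end{equation}
Write $B=\Pi+R$, where $\Pi$ keeps one entry of largest modulus in each column. The sum in Assumption \ref{a2} equals $|R|^2$. By \eqref{size}, at most $C|R|^2$ rows of $\Pi$ vanish. Since $\Pi$ has $n$ non-zero entries, at most as many rows have more than one. Write row $i$ of $B$ as $\alpha e_k+z_i$, where $e_k$ is a coordinate vector, $\alpha$ is an entry of largest modulus, and $z_i$ vanishes at $k$. It follows that $\sum_i|z_i|^2\le C|R|^2$. Let $w_i$ and $w_i^*$ be the rows of $W(\rho)$ and $W(\rho^*)$. It suffices to prove $|w_i-w_i^*|\le C|z_i|$, which is automatic when $|z_i|\ge c$.

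In case (i), the identity $B(I_n-W(\rho^*))=I_n-W(\rho)$ gives
$$\alpha(e_k-w_k^*)=e_i-w_i+O(|z_i|).$$
If $k=i$, coordinate $i$ gives $\alpha=1+O(|z_i|)$, and the bound follows. If $k\ne i$, coordinates $k$ and $i$ give $1\le\rho_*^2+C|z_i|$. Case (ii) reduces to (i) by exchanging $\rho$ and $\rho^*$.

In case (iii), let $\delta=\rho-\rho^*$ and let $m_i$ be row $i$ of $M_{1,n}$. If $\delta\ge0$, row $i$ of $B$ dominates $e_i+\delta m_i$, so $|z_i|\ge\min(1,\delta|m_i|)$. If $\delta<0$, then $e_i'=\alpha e_k'{\rm Exp}(|\delta|M_{1,n})+O(|z_i|)$. For $k\ne i$, coordinate $k$ gives $|\alpha|\le C|z_i|$. For $k=i$, the other coordinates give $|\alpha\delta||m_i|\le C|z_i|$. As $|\alpha|\ge c$, the proof is complete.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pilot}}]
Note that \eqref{size} holds under Assumption \ref{a1}. With probability tending to one, $|r|_\infty\le2\log n$, and $Q_n$ is then Lipschitz with constant $C\log n$. At the cost of an $O(1)$ error, we may therefore work on a grid in $\Theta$ of mesh $1/\log n$, which has $O(\log^dn)$ points.

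Apply \eqref{mgf} with $s=b_i/|b_i|_\infty$ and $\theta=1-1/\log n$. Markov's inequality and a union bound over $i$ and the grid give, with probability tending to one,
\begin{equation}\label{qup}
\max_{\rho^*}Q_n(\rho_0,\rho^*)\le\log n+C\log\log n .
\end{equation}

Next fix a grid point $\rho$. Put $b_i=b_i(\rho,\rho_0)$, $\lambda_i=|b_i|^2/|b_i|_\infty\in[c,C]$ and $\bar\lambda=n^{-1}\sum_i\lambda_i$. Then
$$b_i'r(\rho)/|b_i|_\infty=\lambda_ir_i+X_i,$$
where $X_i$ is a linear combination of the $r_l$, $l\ne i$, with bounded sum of absolute coefficients. At least $cn/\log n$ indices satisfy $\lambda_i\ge\bar\lambda-1/\log n$. By \eqref{product}, with probability at least $1-n^{-c}$ one of them has $|\xi_i|\le(\log n)^2/n$. Conditioning on $\xi_{-i}$ and using \eqref{mgf} gives
$$P\{\exists i:\ |\xi_i|\le(\log n)^2/n,\ |X_i|>x\}\le C(\log n)^2e^{-cx}.$$
Take $x$ to be a large multiple of $\log\log n$, and note that $\bar\lambda$ is Lipschitz in $\rho$. With probability tending to one,
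\begin{equation}\label{qlow}
Q_n(\rho,\rho_0)\ge\bar\lambda\log n-C\log\log n\qquad\text{for all }\rho\in\Theta .
\end{equation}
By \eqref{size}, $\log(|b_i|/|b_i|_\infty)\ge c(|b_i|^2-|b_i|_\infty^2)$. The arithmetic-geometric mean inequality, Hadamard's inequality and Assumption \ref{a2} now give
$$\bar\lambda\ge|\det B(\rho,\rho_0)|^{1/n}(1+c|\rho-\rho_0|^2).$$
Finally, $c\le|\det B(\rho,\rho_0)|^{1/n}\le C$. Comparing the criterion at $\tilde\rho$ and at $\rho_0$ through \eqref{qup}--\eqref{qlow} yields $|\tilde\rho-\rho_0|^2\log n\le C\log\log n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{upper}}]
Put $t=\log T$ and $N=n/T$. We use three claims, which hold for every frequency allowed by Assumption \ref{a3}.

\begin{claim}\label{c1}
$\E|S_n(\rho_0)|\le C(n\omega+\sqrt N)$.
\end{claim}
\begin{claim}\label{c2}
There is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, $\min_{|e|=1}e'\dot S_n(\rho_0)e\ge cN$ with probability tending to one.
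\end{claim}
\begin{claim}\label{c3}
If $\epsilon t^2\to0$, then $\dot S_n(\rho)-\dot S_n(\rho_0)$ and $\Omega_n(\rho)-\Omega_n(\rho_0)$ are $o_p(N)$ uniformly over $|\rho-\rho_0|\le2\epsilon$.
\end{claim}

Suppose $\check\rho$ minimizes $|S_n|$ in a window of radius $\epsilon$ that contains $\rho_0$, where $\epsilon t^2\to0$. By Claims \ref{c2}--\ref{c3}, with probability tending to one,
$$cN|\check\rho-\rho_0|\le|S_n(\check\rho)-S_n(\rho_0)|\le2|S_n(\rho_0)| .$$
Claim \ref{c1} then gives $|\check\rho-\rho_0|=O_p(T\omega+N^{-1/2})$. By Proposition \ref{pilot} this applies to Step 1, where $\epsilon t^2=(\log n)^{-1/12}$. It shows that $|\hat\rho_1-\rho_0|=o_p\{(\log n)^{-3}\}$. It therefore also applies to Step 2, where $\epsilon t^2\le1/\log n$.
\end{proof}

The proofs of the claims share some notation. Let $k(x)=K(e^x)$. This function and each of its derivatives are $O\{\min(1,e^{-2x})\}$. Write $k_i=k(r_i+t)=K(T\xi_i)$, $\dot k_i=\dot k(r_i+t)$, $g_{ji}=g_{ji}(\rho_0)$ and $\phi_i=\phi_i(\rho_0)$. The vector $\phi_i$ is a bounded function of $\xi_{-i}$, and $\E_i|k_i|\le C/T$.

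Let $\Gamma$ denote a non-negative, non-random UB matrix that may change from line to line, and put $U_i=1+\sum_l\Gamma_{il}|r_l|$. By \eqref{mgf}, $\E e^{cU_i}\le C$. By Assumption \ref{a1}, $U_i$ bounds the first two derivatives of $r_i(\rho)$, and $\Gamma_{ji}$ bounds $g_{ji}(\rho)$ and its first two derivatives. Define
$$\bar k_i=\sup_{|\rho-\rho_0|\le1/t}\min\{1,e^{-2(r_i(\rho)+t)}\}.$$
For each fixed integer $m\ge0$ and all $i,j$,
\begin{equation}\label{env}
\E(\bar k_iU_j^m)\le Ct^m/T .
\end{equation}
To see this, take $C_0$ large. On $\{U_i+U_j\le C_0t\}$ we have $\bar k_i\le C\min\{1,(T\xi_i)^{-2}\}$, which has mean $O(1/T)$. The complement has probability $O(T^{-2})$ and is handled by the Cauchy--Schwarz inequality.

Finally, let $\rho\to\rho^*$ in Assumption \ref{a2}, and use continuity at the boundary of $\Theta$. For every unit vector $e$, the numbers $a_{ji}=e'g_{ji}$ then satisfy
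\begin{equation}\label{local}
\sum_i\sum_{j\ne i}a_{ji}^2\ge cn .
\end{equation}

\begin{proof}[{\bf Proof of Claim \ref{c1}}]
Write $S=S_n(\rho_0)$. Obtain $S^{(i)}$ by deleting the $i$th summand and replacing $\chi(r_i)$ by zero in the others. Then
\begin{equation}\label{loo}
|S-S^{(i)}-k_i\phi_i|\le\zeta_i:=\sum_{j\ne i}|g_{ij}||k_j| .
\end{equation}
Here $\zeta_i$ is a bounded function of $\xi_{-i}$, and $\E\zeta_i\le C/T$. By \eqref{bias}, Lemma \ref{oneside} applies to each coordinate of $\pm S$ with $\mu=C\omega\le C/T$. This gives the claim.
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{c2}}]
Fix a unit vector $e$. The derivative of $r_j(\rho)$ at $\rho_0$ in direction $e$ is $\sum_la_{jl}r_l$. Let $J_i$ be the $i$th summand of $e'\dot S_n(\rho_0)e$. Then $|J_i|\le C\bar k_iU_i$. Separating the terms that contain $r_i$ gives
$$J_i=(r_i+t)\{\dot k_i\,a_{ii}\,e'\phi_i+k_iw_i\}+\dot k_iX_i+k_iX_i^*,\qquad
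w_i=\sum_{j\ne i}a_{ji}^2\dot\chi(r_j).$$
Here $X_i$ and $X_i^*$ are functions of $\xi_{-i}$ bounded by $C(t+U_i^-)$, where $U_i^-$ is $U_i$ without its $i$th term.

Let $f_i$ be the conditional density of $\xi_i$. It satisfies $|f_i(u)-f_i(0)|\le C|u|^{\beta_0}$, where $\beta_0=\min(\beta,1)$ for $\D_\beta$ and $\beta_0=1$ for $\D_G$. For $\D_\beta$ this holds because $|\pi_{f_i}|\le2L$ on $[-1,1]$, so the coefficients of $\pi_{f_i}$ are bounded. By \eqref{kernel} and integration by parts, $\int u\dot K(u)\,du=0$ and $\int u\dot K(u)\log|u|\,du=-\kappa$. The substitution $u=T\xi_i$ therefore gives
$$T\,\E_iJ_i=\kappa f_i(0)(w_i-a_{ii}e'\phi_i)+O\{T^{-\beta_0}(t+U_i^-)\}.$$
With $C_1$ independent of $\Lambda$, we have $-a_{ii}e'\phi_i\ge\Lambda a_{ii}^2-C_1|a_{ii}|\ge-C_1^2/(4\Lambda)$. Hence
$$T\,\E_iJ_i\ge\ell_i:=\frac{\kappa w_i}L-\frac{\kappa LC_1^2}{4\Lambda}-CT^{-\beta_0}(t+U_i^-).$$

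Apply Lemma \ref{oneside} to $F_i=\ell_i/T-J_i$ with $\mu=0$, obtaining $F^{(i)}$ from $F$ by setting $r_i=0$. We have $|F_i|\le C(\bar k_i+1/T)U_i$, and $|\partial_iF_j|\le C\Gamma_{ji}U_j$ almost everywhere. After enlarging $\Gamma$, this gives $|F-F^{(i)}|\le CU_i^2$. By \eqref{env}, $\|F_+\|_2^2\le CNt^3$.

Next, $\sum_iw_i=\sum_j\alpha_j\dot\chi(r_j)$, where $\alpha_j=\sum_{i\ne j}a_{ji}^2\le C$ and $\E_j\dot\chi(r_j)\ge c$. Lemma \ref{oneside} and \eqref{local} give $\sum_iw_i\ge c_1n$ with probability $1-O(1/n)$, where $c_1$ does not depend on $\Lambda$. Take $\Lambda_0=L^2C_1^2/c_1$. The event $\{\sum_iU_i\le nt\}$ does not depend on $e$ and has probability tending to one. On it, $e'\dot S_n(\rho_0)e\ge cN$ except with probability $O(t^3/N)$.

Take a union bound over a $t^{-2}$-net of unit vectors, which is allowed because $N\ge n^{\epsilon_0}$. By \eqref{env}, $|\dot S_n(\rho_0)|=O_p(Nt)$, so the bound extends from the net to all unit vectors.
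\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{c3}}]
On $|\rho-\rho_0|\le1/t$, the second derivatives of $S_n$ and the first derivatives of $\Omega_n$ are bounded by $C\sum_{i,j}\Gamma_{ji}\bar k_i(U_i^2+U_j^2)$. By \eqref{env}, this has mean $O(Nt^2)$. The mean value theorem gives the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{lower}}]
Fix $\rho^{(0)}\in\Theta$ and choose $\rho^{(1)}\in\Theta$ at distance $\delta\to0$ from it. Put $I_n+\Delta=B(\rho^{(1)},\rho^{(0)})$, so that $\Delta/\delta$ is UB. Under both hypotheses below, the signs of the $y_i$ are fair coin flips, independent of each other and of the absolute values. The data thus reduce to $r=\A_n(\rho^{(0)})\log|Y_n|$.

Under the first hypothesis, the parameter is $\rho^{(1)}$ and the $\log|\xi_i|$ are i.i.d.\ with a density $p$. Then $r$ has the density $p_1$ of Lemma \ref{tv}. With $\psi=\dot p/p$ and $D=\Delta r$,
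\begin{equation}\label{score}
\partial_i\log p_1=\psi(r_i+D_i)+\sum_j\Delta_{ji}\psi(r_j+D_j).
\end{equation}
Under the second hypothesis, the parameter is $\rho^{(0)}$ and $r=\log|\xi|$ has a density $q$. Let $0<c_0\le1$.

\begin{claim}\label{c4}
Let $\delta=c_0n^{-\beta/(2\beta+1)}$ and let $L$ be large. For large $n$, $p$ and $q$ can be chosen so that both error laws lie in $\mathcal P_n(\D_\beta)$ and ${\rm TV}(q,p_1)^2\le Cc_0^2$.
\end{claim}
\begin{claim}\label{c5}
Let $\delta=c_0(\log n)^{1/4}/\sqrt n$. For large $n$, $p$ and $q$ can be chosen so that both error laws are mixtures of the laws in part (ii) and ${\rm TV}(q,p_1)^2\le Cc_0^2+o(1)$.
\end{claim}

For small $c_0$, the distance is eventually at most $1/2$. Any estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of the two hypotheses. A probability under a mixture is at most its supremum over the components, so both parts follow.
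\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{c4}}]
Let $f_*(u)=(2/\pi)(1+u^2)^{-2}$ and $p(r)=2e^rf_*(e^r)$. Then $\psi(r)=1-4e^{2r}/(1+e^{2r})$. So $p$ is log-concave, and $\psi$ and all its derivatives are bounded. Put $T=n^{1/(2\beta+1)}$, so that $\delta=c_0T^{-\beta}$, and define
$$\varsigma(r)=\tfrac12\log\frac{e^{2r}+T^{-2}}{1+T^{-2}e^{2r}} .$$
This function satisfies $|\varsigma|\le\log T$ and $0\le\dot\varsigma\le1$. The map $\Phi(r)=r+\Delta\varsigma(r)$ is a diffeomorphism of $\mathbb R^n$. Let $q$ be the density of $r$ when $\Phi(r)$ has i.i.d.\ coordinates with density $p$:
$$q(r)=\det\{I_n+\Delta\,{\rm diag}(\dot\varsigma(r))\}\prod_jp(\Phi_j(r)).$$

\emph{Admissibility.} Fix $r_{-i}$, and put $r_i=\log|u|$, $x=\delta\varsigma(r_i)$ and $x^*=\delta\dot\varsigma(r_i)$. By the matrix determinant lemma, the determinant is proportional to $1+\alpha x^*$ with $|\alpha|\le C$. The product over $j\ne i$ is proportional to $e^{H(x)}$, where $H(0)=0$. Each derivative of $H$ is bounded, because $\Delta/\delta$ has bounded column sums. Also $\Phi_i=r_i+s$, where $s$ is affine in $x$ with bounded slope and $|s|\le C\delta\log T$. The conditional density of $\xi_i$ is therefore proportional to
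$$e^sf_*(e^su)\,e^{H(x)}(1+\alpha x^*).$$
This equals $f_*(u)\{1+o(1)\}$ uniformly. As a function of $(u,x,x^*)$ on $|x|,|x^*|\le1$, it has bounded derivatives of every order.

With $\ell(v)=\frac12\log(1+v^2)$ and $\ell^*(v)=v^2/(1+v^2)$, we have
$$x=\delta\{\ell(Tu)-\ell(u/T)-\log T\},\qquad x^*=\delta\{\ell^*(Tu)-\ell^*(u/T)\}.$$
Put $j=\lceil\beta\rceil-1$. The derivatives of positive order of $\ell$ and $\ell^*$ are bounded. Their $j$th derivatives are globally H\"older of order $\beta-j$. For $\ell$ and $j=0$, this follows from $|\ell(v)-\ell(v^*)|\le C\log(1+|v-v^*|)$. Since $\delta\le T^{-\beta}$, the functions $x(u)$ and $x^*(u)$ have bounded H\"older norms of order $\beta$. The same then holds for the conditional density. By Taylor's theorem it lies in $\D_\beta$ for large $L$, as does $f_*$.

\emph{Distance.} We have
$$\partial_i\log q=\psi(\Phi_i)+\dot\varsigma(r_i)\sum_j\Delta_{ji}\psi(\Phi_j)+O(\delta|\ddot\varsigma(r_i)|),$$
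and $|\Phi_j-r_j-D_j|\le\sum_l|\Delta_{jl}||\varsigma(r_l)-r_l|$. With $u=e^r$, each of $|\varsigma(r)-r|$, $|\dot\varsigma(r)-1|$ and $|\ddot\varsigma(r)|$ is at most
$$C\log\{1+(Tu)^{-2}\}+C\log\{1+(u/T)^2\}.$$
This function has $L^2(p)$ norm $O(T^{-1/2})$. Each marginal density of $q$ is at most $2p$. By \eqref{score} and Minkowski's inequality, $\partial_i\log(q/p_1)$ has $L^2(q)$ norm at most $C\delta T^{-1/2}$. Lemma \ref{tv} gives ${\rm TV}^2\le Cn\delta^2/T=Cc_0^2$.
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{c5}}]
\emph{Step 1: the base density.} For a scalar $r$, define
$$x=\frac{e^{2r}}{2\sigma_+^2},\quad s_0=\frac{\sigma_+^2}{\sigma_-^2}-1,\quad m=\Big\lfloor\frac{\log n}8\Big\rfloor,\quad z=e^{-s_0x/m},\quad y=1-z .$$
Let $p_*(r)\propto x^{1/2}e^{-x}$ be the density of $\log|N(0,\sigma_+^2)|$. It is log-concave. For $0\le k\le m$, $z^kp_*$ is proportional to the corresponding density with variance $\sigma_+^2/(1+ks_0/m)\in[\sigma_-^2,\sigma_+^2]$. Hence a density arises from $\D_G$ whenever it equals $p_*$ times a polynomial in $z$ of degree at most $m$ with non-negative coefficients.

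Take $p=wp_*$, where $w$ is proportional to $1+m^{-2}\sum_{k=1}^mz^k$. The function $w-1$ and its first three derivatives in $r$ are uniformly $O(1/m)$. So $\psi=1-2x+O(1/m)$, and this expansion may be differentiated twice.

\emph{Step 2: polynomial approximation.} Let
$$F(v)=\frac{1-\cos\{m\arccos(1-2v)\}}{2m^2v}$$
be the normalized Fej\'er kernel. It is a polynomial of degree $m-1$, with $F(0)=1$ and $0\le F(v)\le\min\{1,1/(m^2v)\}$ on $[0,1]$. Define
$$\tilde r=\tfrac12\log\frac{2\sigma_+^2m}{s_0}-\tfrac12\int_y^1\frac{1-F(v)}v\,dv,\qquad
\tilde\psi=1-\frac{2my}{s_0}.$$
These are polynomials in $z$ of degrees $m-1$ and one. With $a=s_0x/m$,
$$\tilde r-r=\tfrac12\log\frac{1-e^{-a}}a+\tfrac12\int_y^1\frac{F(v)}v\,dv,\qquad
\frac{d\tilde r}{dr}=\{1-F(y)\}\frac a{e^a-1}.$$
Since $a/(1+a)\le y\le a$, it follows that
$$|\tilde r-r|+\Big|\frac{d\tilde r}{dr}-1\Big|\le C\log\Big(1+\frac1{mx}\Big)+\frac{C(1+x)}m .$$
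Under $p_*$, $x$ has density proportional to $x^{-1/2}e^{-x}$. The right side therefore has $L^2(p)$ norm $O(m^{-1/4})$, even after multiplication by $1+x$. Moreover, $\tilde\psi-\psi$ and its derivative are $O\{(1+x^2)/m\}$.

Put $\bar r=\int\tilde rp_*=O(1)$ and
$$h_1=\frac{\tilde r-\bar r}w,\qquad h_2=\frac{\tilde\psi-\int\tilde\psi p_*}w,\qquad h_3=\frac{\tilde r\tilde\psi-\int\tilde r\tilde\psi p_*}w .$$
These functions have mean zero under $p$. Since $\int(1-2x)p_*=0$, the bounds above give, in $L^2(p)$,
\begin{equation}\label{approx}
\|h_1+\bar r-r\|+\|\dot h_1-1\|+\|h_2-\psi\|+\|\dot h_2-\dot\psi\|+\|\dot h_3-\psi-r\dot\psi\|\le Cm^{-1/4}.
\end{equation}
Markov's polynomial inequality gives $|\dot F|\le2m^2$ on $[0,1]$. Hence the $h_l$ and $\dot h_l$ are bounded by $Cm^3$. A polynomial of degree at most $m$ that is bounded by one on $[0,1]$ has coefficients of modulus at most $3\cdot6^m$, as its Chebyshev expansion shows. For large $n$, the coefficients of $wh_1$ and $wh_3$ as polynomials in $z$ are therefore at most $n^{1/4}$ in modulus. Those of $wh_2$ are $O(m)$.

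\emph{Step 3: the mixture.} Let $\nu=m^{-4}$, and let $\tau_1,\dots,\tau_n$ be independent fair signs. Given $\tau$, let the $r_i$ be independent with densities $pG_i$, where
$$G_i=1+\nu\tau_ih_2+\nu^{-1}h_1\sum_{j\ne i}\Delta_{ji}\tau_j+\bar rh_2\sum_{j\ne i}\Delta_{ij}+\Delta_{ii}h_3 .$$
Each $pG_i$ integrates to one. All coefficients of $w$ are at least $m^{-2}/2$, and those of $wG_i-w$ are $O(m^{-3})$. By Step 1, $pG_i$ arises from $\D_G$. Let $q$ be the resulting unconditional density of $r$. Below, $O^*$ hides powers of $\log n$ and is uniform in $r$, $\tau$ and the indices. We have $G_i=1+\nu\tau_ih_2+O^*(\delta)\in[1/2,2]$.

Fix $r$ and $i$. Let $\langle\cdot\rangle$ denote the average over $\tau$ with weights proportional to $\prod_{l\ne i}G_l(r_l)$. Then
$$\partial_i\log q=\psi(r_i)+\langle\dot G_i(r_i)\rangle/\langle G_i(r_i)\rangle .$$
For $j\ne i$, flipping $\tau_j$ changes $\prod_{l\ne i,j}G_l$ by a factor $1+O^*(\delta)$. Given the other signs, $\tau_j=\pm1$ thus has probability $\{1\pm\nu h_2(r_j)\}/2+O^*(\delta)$. Hence
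$$\langle\tau_j\rangle=\nu h_2(r_j)+O^*(\delta),\qquad
\big\langle\{1+\nu\tau_jh_2(r_j)\}^{-1}\big\rangle=1+O^*(\delta).$$
The conditional mean of $\tau_i$ given the other signs is the hyperbolic tangent of half its log-odds. It equals
$$\nu^{-1}\sum_{j\ne i}\frac{\Delta_{ij}h_1(r_j)}{1+\nu\tau_jh_2(r_j)}+O^*(\delta^2).$$
Averaging gives $\langle\tau_i\rangle=\nu^{-1}\sum_{j\ne i}\Delta_{ij}h_1(r_j)+O^*(\delta^2)$. Thus $\langle G_i\rangle=1+O^*(\delta)$, and
\begin{align*}
\partial_i\log q={}&\psi(r_i)+\dot h_2(r_i)\sum_{j\ne i}\Delta_{ij}\{h_1(r_j)+\bar r\}\\
&+\dot h_1(r_i)\sum_{j\ne i}\Delta_{ji}h_2(r_j)+\Delta_{ii}\dot h_3(r_i)+O^*(\delta^2).
\end{align*}

\emph{Step 4: comparison.} Expanding \eqref{score} gives
\begin{align*}
\partial_i\log p_1={}&\psi(r_i)+\dot\psi(r_i)\sum_{j\ne i}\Delta_{ij}r_j\\
&+\sum_{j\ne i}\Delta_{ji}\psi(r_j)+\Delta_{ii}\{\psi(r_i)+r_i\dot\psi(r_i)\}+R_i .
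\end{align*}
Under $q$, any two coordinates have joint density at most $4p\otimes p$. Jensen's inequality gives $\E_q\exp(c|D_j|/\delta)\le C$. Since $|\dot\psi(r)|+|\ddot\psi(r)|\le C(1+e^{2r})$, the inequalities of H\"older and Minkowski show that $R_i$ has $L^2(q)$ norm $O(\delta^2)$. Subtract the two expansions and apply \eqref{approx} term by term. The $L^2(q)$ norm of $\partial_i\log(q/p_1)$ is at most $C\delta m^{-1/4}+O^*(\delta^2)$. Lemma \ref{tv} now gives
$${\rm TV}^2\le Cn\delta^2m^{-1/2}+O^*(n\delta^4)\le Cc_0^2+o(1).\qedhere$$
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{clt}}]
We return to the notation of the proof of Theorem \ref{upper}, and write $\Omega=\Omega_n(\rho_0)$. One more claim is needed.

\begin{claim}\label{c6}
For some $c_2>0$, $\lambda_{\min}(\Omega)\ge c_2N$ with probability tending to one.
\end{claim}

(i) Let $\bar\Omega=\Omega+\{c_2N-\lambda_{\min}(\Omega)\}_+I_d$. Form $\Omega^{(i)}$ from $\Omega$ in the way $S^{(i)}$ was formed from $S$, and define $\bar\Omega^{(i)}$ accordingly. For a unit vector $e$, put
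$$u=\bar\Omega^{-1/2}e,\quad u^{(i)}=(\bar\Omega^{(i)})^{-1/2}e,\quad X=u'S,\quad X^{(i)}=u^{(i)\prime}S^{(i)},\quad F_i=k_i\phi_i .$$
Since $|\Omega-\Omega^{(i)}|\le C$, we have $|u|+|u^{(i)}|\le CN^{-1/2}$ and $|u-u^{(i)}|\le CN^{-3/2}$. By \eqref{loo},
$$|X-X^{(i)}-u'F_i|\le\epsilon_i:=C(\zeta_iN^{-1/2}+|S^{(i)}|N^{-3/2}),$$
and $\epsilon_i$ is a function of $\xi_{-i}$. Let $h$, $\dot h$ and $\ddot h$ be bounded. Write
$$\E\{Xh(X)\}=\sum_i\E\{u'F_ih(X^{(i)})\}+\sum_i\E[u'F_i\{h(X)-h(X^{(i)})\}].$$
In the first sum, replace $u$ by $u^{(i)}$ and apply \eqref{bias}. This sum is $O(N^{-1/2}+\omega\sqrt{nT})=o(1)$. In the second sum, use
$$h(X)-h(X^{(i)})=\dot h(X)u'F_i+O(|F_i|^2/N+\epsilon_i),$$
together with $|F_i|\le C$ and $\E_i|F_i|\le C/T$. That sum equals
$$\E\{\dot h(X)u'\Omega u\}+O(N^{-1/2}+T^{-1}+\E|S|/N).$$
The remainder is $o(1)$ by Claim \ref{c1}. Also $0\le u'\Omega u\le1$, and $u'\Omega u=1$ with probability tending to one by Claim \ref{c6}. Hence $\E\{Xh(X)-\dot h(X)\}\to0$.

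For a Lipschitz test function, the solution $h$ of Stein's normal equation has $h$, $\dot h$ and $\ddot h$ bounded (Chen et al., 2011, Lemma 2.4). So $X$ is asymptotically standard normal. Claim \ref{c6} and the Cram\'er--Wold device give (i).

(ii) By Theorem \ref{upper}, $|\hat\rho-\rho_0|=O_p(N^{-1/2})$. Thus, with probability tending to one, $\hat\rho$ is interior to its window and to $\Theta$. The first-order condition is then $\dot S_n(\hat\rho)'S_n(\hat\rho)=0$, and Claims \ref{c2}--\ref{c3} imply $S_n(\hat\rho)=0$. By Claim \ref{c3},
$$\dot S_n(\hat\rho)(\hat\rho-\rho_0)=-S+o_p(\sqrt N),\qquad \Omega_n(\hat\rho)=\Omega+o_p(N).$$
The result follows from (i) and Claims \ref{c1} and \ref{c6}.
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{c6}}]
Fix a unit vector $e$. The lower bound on the densities gives $\E_ik_i^2\ge c/T$. Apply Lemma \ref{oneside} to $F_i=(c/T-k_i^2)(e'\phi_i)^2$, whose sum changes by $O(1)$ when one coordinate changes. This gives $\|F_+\|_2^2\le CN$.

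Next, $\sum_i(e'\phi_i)^2=|A\chi(r)-v|^2$, where $v$ is non-random and $A$ has entries $a_{ji}1\{j\ne i\}$. The matrix $A$ is UB, and $|A|^2\ge cn$ by \eqref{local}. It therefore has $l\ge cn$ singular values that are at least $c$. In the corresponding orthonormal coordinates, the set
$$\{x\in[-1,1]^n:\ |Ax-v|\le\epsilon\sqrt n\}$$
lies in the product of an $l$-dimensional ball of radius $C\epsilon\sqrt n$ and an $(n-l)$-dimensional ball of radius $\sqrt n$. Its volume is at most $C^n\epsilon^l$. The variable $\chi(r_j)=(|\xi_j|-1)/(|\xi_j|+1)$ has conditional density at most $L$, so $\chi(r)$ has joint density at most $L^n$. For a small fixed $\epsilon$, it follows that $\sum_i(e'\phi_i)^2\ge\epsilon^2n$ with probability at least $1-2^{-n}$.

Hence $e'\Omega e\ge cN$ with probability $1-O(1/N)$. Since $|\Omega|=O_p(N)$, a union bound over a $t^{-2}$-net of unit vectors completes the proof.
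\end{proof}
\end{appendices}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anselin, L. (2010). Thirty years of spatial econometrics. \emph{Papers in Regional Science} 89, 3--25.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability} 27, 1903--1921.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Comets, F. and Jan\v zura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{Journal of Applied Probability} 35, 608--621.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

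Do\u gan, O., Mattera, R., Otto, P. and Ta\c sp\i nar, S. (2024). A dynamic spatiotemporal and network ARCH model with common factors. arXiv:2410.16526.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Annals of Statistics} 49, 1755--1778.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Jensen, J. L. and K\"unsch, H. R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Annals of the Institute of Statistical Mathematics} 46, 475--486.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. \emph{Journal of Econometrics} 157, 53--67.

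Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. \emph{Bernoulli} 20, 1802--1818.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. \emph{Journal of Econometrics} 157, 34--52.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies} 60, 531--542.

Otto, P., Do\u gan, O. and Ta\c sp\i nar, S. (2022). Dynamic spatiotemporal ARCH models. arXiv:2202.13856.

Otto, P., Do\u gan, O., Ta\c sp\i nar, S., Schmid, W. and Bera, A. K. (2023). Spatial and spatiotemporal volatility models: a review. arXiv:2308.13061.

Otto, P., Schmid, W. and Garthoff, R. (2018). Generalised spatial and spatiotemporal autoregressive conditional heteroscedasticity. \emph{Spatial Statistics} 26, 125--145.

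Robinson, P. M. (2009). Large-sample inference on spatial dependence. \emph{Econometrics Journal} 12, S68--S82.

Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. \emph{Journal of the Japan Statistical Society} 47, 221--236.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods and Research} 40, 211--239.

Su, B., Zhu, F. and Zhu, K. (2023). Statistical inference for the logarithmic spatial heteroskedasticity model with exogenous variables. arXiv:2301.06658.
\endgroup
\end{document}
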